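# The best cooling schedule when the horizon is unknown

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — An annealing algorithm that may be stopped at any time must use one infinite non-increasing sequence of temperatures. Consider a finite landscape with critical depth $d>0$ and first excited level $u$. When the ground state is unique, we compute the minimum over all such sequences of $\limsup n^{u/d}\,P(\text{failure at time } n)$. There may be any number of cycles of depth $d$. The chains may be non-reversible, provided that their transitions are quotients of exponential sums in $1/T$. The minimum is reached by a schedule $1/T_n=d^{-1}\ln n+\hat B+o(1)$, and every minimizer has this form outside a set of times of logarithmic density zero. Unless some cycle of depth $d$ has its bottom at level $u$, the density of the law with respect to equilibrium grows exponentially in $1/T_n$ for every minimizer. We also find the exact trade-off between the above constant and the best exponent reached along a subsequence. For Metropolis chains with several ground states, schedules of the form $d^{-1}\ln n+B+o(1)$ still approach the infimum.

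*Key words:* Simulated annealing, optimal cooling schedules, lower bounds, quasi-equilibrium.

RÉSUMÉ. — Pour un paysage fini de profondeur critique $d>0$ ayant un seul état fondamental, nous déterminons la meilleure garantie asymptotique que puisse offrir une suite décroissante de températures indépendante de l'horizon. Elle est atteinte par une suite $1/T_n=d^{-1}\ln n+\hat B+o(1)$. Si aucun cycle de profondeur $d$ n'a son fond au premier niveau excité, toute suite optimale fait diverger la densité par rapport à l'équilibre.

*Classification A.M.S.:* 60 J 10, 60 F 10, 93 E 20.

CONTENTS

Introduction
1. Estimation of the probability of failure
2. The optimization problem without a horizon
3. Distance of the optimal law to equilibrium
4. Comparison with triangular schedules

Conclusion

## INTRODUCTION

By Hajek's theorem [8], annealing with $T_n\downarrow0$ converges exactly when $\sum e^{-d/T_n}=\infty$. Catoni [3] analysed the borderline schedules $1/T_n=d^{-1}\ln n+B$ in non-degenerate landscapes, those with one ground state and one cycle $\Gamma$ of depth $d$. He found a threshold $B_0$: the density with respect to equilibrium is bounded for $B<B_0$ and explodes for $B>B_0$. He also proved that a certain $B_1<B_0$ minimizes the probability of $\Gamma$ asymptotically, among all schedules.

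For the probability $\varepsilon_n$ of missing the ground states, he turned to triangular schedules, which depend on the horizon $N$. Their best rate is $N^{-1/D}$, where $D$ is the difficulty of the landscape (Catoni [4], Trouvé [13]).

We ask how far a single infinite schedule can improve on those of [3] when the criterion is $\varepsilon_n$. Let $u$ be the first excited level and put $a=u/d$. Schedules $A\ln n$ with $A<1/d$ give $\varepsilon_n\asymp n^{-Au}$ (Chiang and Chow [5]). The rate $n^{-a}$ is reached in [3] for non-degenerate landscapes. It is also known that no single schedule has a better exponent at all times (see [7, remark 2.8], where this is credited to Catoni). What remains is to minimize
$$\mathcal K=\limsup_{n\to\infty}n^a\varepsilon_n ,$$
which we call the *guarantee* of the schedule. To our knowledge this has not been done, even for general non-degenerate landscapes.

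For one ground state we prove the following.

- The least guarantee is an explicit number $\hat K$. It is reached by a schedule $d^{-1}\ln n+\hat B+o(1)$, and this shape is forced outside a set of logarithmic density zero (theorems 2.3 and 2.4).
- Let $u_*$ be the lowest energy of a cycle of depth $d$. If $u_*>u$, every optimal schedule has an exploding density, and a bounded density multiplies the guarantee by at least $(u_*/u)^a$ (theorem 3.1). In the setting of [3] this means that $\hat B>B_0$.
- Among schedules of guarantee at most $\kappa$, the best exponent along a subsequence is $\min\{1/D,\ a(\kappa/\hat K)^{1/a}\}$ (theorem 4.1).

Theorem 2.5 deals with Metropolis chains having several ground states.

Several of our tools are borrowed. Quotients of exponential sums were used in annealing, for their bounded variation, by Anily and Federgruen [1]. Limit laws of exit times at varying temperature, of which lemma 1.5 is a simple instance, are studied by Catoni [2] and Miclo [10]. Proposition 1.6 is an analogue of the reduced time description of glasses [11]. The lower bound comes from averaging that proposition in reduced time.

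## 1. ESTIMATION OF THE PROBABILITY OF FAILURE

We measure time by the clock $s_n=\sum_{k\le n}e^{-d/T_k}$. The outcome of this section is that each state contributes to $\varepsilon_n$ its equilibrium weight at an earlier temperature. The delay is random, and in this clock its law is asymptotically independent of the schedule.

### 1.1. Regular families

We write $\beta=1/T$. The letters $c,C,\sigma$ denote positive constants which may change from line to line.

DEFINITION 1.1. — *A function of $\beta$ is regular if it is a quotient of two finite sums $\sum c_ke^{a_k\beta}$ with real $a_k,c_k$. A regular family is a family $(p_\beta)_{\beta>0}$ of irreducible aperiodic Markov matrices on a finite set $E$, in which each entry is either identically zero or a positive continuous regular function.*

The main example is the Metropolis family of [3],
$$p_\beta(i,j)=q(i,j)e^{-\beta(U_j-U_i)^+},\qquad i\ne j,$$
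where $q$ is a symmetric irreducible Markov matrix, and $U$ is non-constant with minimum $0$.

Regular functions form a field. A non-zero one can be written $c_0e^{-h\beta}(1+\rho(\beta))$, where $\rho$ and $\rho'$ are $O(e^{-\sigma\beta})$. This gives two rules for large $\beta\le\beta'$.

**(R1)** A bounded regular function $\phi$ has a limit, and $|\phi(\beta')-\phi(\beta)|\le C(e^{-\sigma\beta}-e^{-\sigma\beta'})$.

**(R2)** If moreover $\phi\ge0$, then $\phi(\beta')\le\phi(\beta)\exp\{C(e^{-\sigma\beta}-e^{-\sigma\beta'})\}$. If the limit of $\phi$ is positive, the same holds for $1/\phi$.

Along a non-decreasing sequence of values of $\beta$, these errors telescope.

The invariant law of a regular family gives to $i$ a mass of order $e^{-\beta U_i}$. This defines the energy $U$. Put $F=\{U=0\}$ and $E^*=E\setminus F$. Let $Q_\beta$ be the restriction of $p_\beta$ to $E^*$, and let $G_\beta=(I-Q_\beta)^{-1}$. Define the depth $H_i$ by $G_\beta(i,i)\asymp e^{\beta H_i}$. With extrema taken over $E^*$, put
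$$d=\max H_i,\quad u=\min U_i,\quad u_*=\min\{U_i:H_i=d\},\quad D=\max\frac{H_i}{U_i}.$$

**Throughout, the family is regular, $E^*\neq\emptyset$ and $d>0$.** We put $a=u/d$. Then $a\le1/D$, with equality if and only if $u_*=u$.

In the Metropolis case, $e^{\beta U_i}G_\beta(i,i)$ is the effective resistance between $i$ and $F$ for the conductances $q(i,j)e^{-\beta\max(U_i,U_j)}$. So $H_i$ is the height to be climbed from $i$ to reach $F$. Thus $d$ is Hajek's depth and $D$ is Catoni's difficulty.

Since $G_\beta(i,j)\le G_\beta(j,j)$, rule (R1) shows that $R_\beta=e^{-d\beta}G_\beta$ has a limit $R$. This limit has a positive diagonal entry, so we may put
$$\Lambda=1/(\text{spectral radius of }R).$$

Let $w$ be a law on $F$ charging every point. Define a row vector on $E^*$ by
$$\pi_\beta=(wp_\beta)|_{E^*}\,G_\beta .$$
The invariant law satisfies the same relation, with its own restriction to $F$ in place of $w$. Hence $\pi_\beta(i)\sim\omega_ie^{-\beta U_i}$, where $\omega_i>0$ is linear in $w$, and $\pi_\beta(i)$ is decreasing for large $\beta$. For a Metropolis family with one ground state, $\omega_i=1$.

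As $\pi_\beta Q_\beta\le\pi_\beta$, the reversed matrix $\hat Q_\beta(j,i)=\pi_\beta(i)Q_\beta(i,j)/\pi_\beta(j)$ is substochastic. Its Green matrix $\hat G_\beta$ has the same diagonal as $G_\beta$. Therefore
$$\pi_\beta(i)G_\beta(i,j)\le\pi_\beta(j)G_\beta(i,i),\tag{1}$$
and
$$R(i,j)>0\ \Longrightarrow\ H_j=d\ \text{ and }\ U_i\ge U_j\ge u_* .\tag{2}$$

DEFINITION 1.2. — *A schedule is a non-decreasing sequence $(\beta_n)_{n\ge1}$ of positive real numbers. The chain $X$ has an arbitrary initial law and uses $p_{\beta_n}$ at step $n$. We put $\varepsilon_n=P(X_n\notin F)$. The schedule is convergent if $\varepsilon_n\to0$. It converges to $w$, a law on $F$ charging every point, if the law of $X_n$ tends to $w$.*

With one ground state the two notions agree. A schedule which is not convergent has an infinite guarantee.

We write
$$x_n=e^{-d\beta_n},\quad s_n=x_1+\dots+x_n,\quad \pi_n=\pi_{\beta_n},\quad Q_n=Q_{\beta_n},\quad Q_{k,n}=Q_k\cdots Q_n .$$
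Let $\mu_n$ be the restriction to $E^*$ of the law of $X_n$. If $\theta_-w\le P(X_{n-1}=\cdot)\le\theta_+w$ on $F$, then
$$\theta_-\,\pi_n(I-Q_n)\le\mu_n-\mu_{n-1}Q_n\le\theta_+\,\pi_n(I-Q_n).\tag{3}$$

### 1.2. Two preliminary lower bounds

The first bound limits the speed at which the deepest cycles are emptied. The second sharpens proposition 3.1 of [3].

LEMMA 1.3. — *If $\beta_n\to\infty$, then for large $n$, with $c$ depending on the schedule,*
$$P(U(X_n)\ge u_*)\ge c\exp\Big(-\sum_{k\le n}(\Lambda+Ce^{-\sigma\beta_k})x_k\Big).\tag{4}$$
*Every convergent schedule satisfies $\beta_n\to\infty$, $s_n\to\infty$ and*
$$\varepsilon_n\ge P(U(X_n)\ge u_*)\ge e^{-(\Lambda+o(1))s_n}.\tag{5}$$

*Proof of lemma 1.3.* — By the Perron–Frobenius theorem there is a non-zero $\psi\ge0$ with $\Lambda R\psi=\psi$. By (2), its support $A$ lies in $\{U\ge u_*\}$.

Put $\psi_\beta=\Lambda R_\beta\psi$. Choose $\eta_\beta=Ce^{-\sigma\beta}\ge\|\psi_\beta-\psi\|_\infty$, and let $\chi_\beta=(\psi_\beta-\eta_\beta)1_A$. Since $\chi_\beta\ge\psi_\beta-\eta_\beta$ on all of $E^*$,
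$$Q_\beta\chi_\beta\ge Q_\beta\psi_\beta-\eta_\beta=\psi_\beta-\eta_\beta-\Lambda e^{-d\beta}\psi .$$
For large $\beta$ we have $\chi_\beta\ge0$, and it follows that
$$Q_\beta\chi_\beta\ge\big(1-(\Lambda+Ce^{-\sigma\beta})e^{-d\beta}\big)\chi_\beta .$$
On $A$, the function $\chi_\beta$ is regular with a positive limit. The law of $X_n$ charges every state for large $n$, and $\mu_n\ge\mu_{n-1}Q_n$. Iterating with (R2) bounds $\mu_n\chi_{\beta_n}$ from below and gives (4).

If $(\beta_n)$ is bounded, products of a fixed large number of consecutive matrices $p_{\beta_n}$ have entries bounded below, so $\varepsilon_n\not\to0$. The remaining assertions follow from (4).

*This proves lemma 1.3.*

LEMMA 1.4. — *If the schedule converges to $w$, then $\liminf\mu_n(i)/\pi_n(i)\ge1$ for every $i\in E^*$.*

*Proof of lemma 1.4.* — Fix $\theta<1$ and put $\delta_n=(\theta-\mu_n/\pi_n)^+$. For large $n$ we have $\pi_n\le\pi_{n-1}$, and (3) gives
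$$\theta\pi_n-\mu_n\le(\theta\pi_n-\mu_{n-1})Q_n .$$
Hence $\delta_n\le\hat Q_{\beta_n}\delta_{n-1}$.

The function $\chi_\beta=1+e^{-d\beta}\hat G_\beta1$ is regular, bounded and at least $1$. It satisfies
$$\hat Q_\beta\chi_\beta\le\chi_\beta-e^{-d\beta}\le(1-ce^{-d\beta})\chi_\beta .$$
By (R2), $\delta_n\le Ce^{-cs_n}$, which tends to $0$.

*This proves lemma 1.4.*

### 1.3. The delay formula

LEMMA 1.5. — *For $i\in E^*$ there is a random variable $\Theta_i\ge0$ with*
$$\mathbb E\,e^{z\Theta_i}=\big((I-zR)^{-1}1\big)(i),\qquad 0\le z<\Lambda .$$
*For large $b$ there are random variables $\Theta^\pm_{i,b}\ge0$ such that, for any schedule and any $k\le n$ with $\beta_k\ge b$,*
$$P(\Theta^-_{i,b}\ge s_n-s_{k-1})\le(Q_{k,n}1)(i)\le P(\Theta^+_{i,b}\ge s_n-s_{k-1}).\tag{6}$$
*Both tend in law to $\Theta_i$ as $b\to\infty$. For each $z\in(0,\Lambda)$ and $b\ge b_z$,*
$$P(\Theta^\pm_{i,b}\ge r)\le C_ze^{-zr}.\tag{7}$$

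*Proof of lemma 1.5.* — Shift the schedule, and continue it after time $n$ by a constant. This reduces the problem to $k=1$ and $s_\infty=\infty$. Start the chain at $i$, let $\tau$ be the hitting time of $F$, and put $\Sigma=s_\tau$. Then $(Q_{1,n}1)(i)=P(\Sigma>s_n)$.

Fix $z\in[0,\Lambda)$. For large $\beta$, the function $\phi_\beta=(I-zR_\beta)^{-1}1$ is regular, bounded and at least $1$. Extended by $1$ on $F$, it satisfies $p_\beta\phi_\beta=(1-ze^{-d\beta})\phi_\beta$ on $E^*$. Put $Z_n=\prod_{l\le n}(1-zx_l)^{-1}$. Rule (R2), used in both directions, gives uniformly in $n$
$$\mathbb E\big[Z_{n\wedge\tau}\,\phi_{\beta_n}(X_{n\wedge\tau})\big]=\phi_{\beta_1}(i)\big(1+O(e^{-\sigma\beta_1})\big).$$
In particular $Z_nP(\tau>n)$ is bounded. The same bound for some $z'\in(z,\Lambda)$ shows that this quantity tends to $0$ as $n\to\infty$. Hence
$$\mathbb E\,Z_\tau\to\big((I-zR)^{-1}1\big)(i)\qquad\text{as }\beta_1\to\infty,$$
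uniformly in the schedule.

For $z'>z$ and large $\beta_1$ we have $e^{z\Sigma}\le Z_\tau\le e^{z'\Sigma}$. The limit above is continuous in $z$, so it is also the limit of $\mathbb E\,e^{z\Sigma}$. Thus $\Sigma$ tends in law to a variable $\Theta_i$, along any sequence of schedules with $\beta_1\to\infty$.

Let $\theta^+(r)$ and $\theta^-(r)$ be the supremum and the infimum of $P(\Sigma>r)$ over the schedules with $\beta_1\ge b$ and $s_\infty=\infty$. For $r>0$, define $P(\Theta^+_{i,b}\ge r)$ as the left limit of $\theta^+$ at $r$. Define $P(\Theta^-_{i,b}\ge r)$ as the left limit of $\theta^-$ at $r+1/b$. These variables have the stated properties.

*This proves lemma 1.5.*

Take $b$ large enough for $\pi_\beta$ to be decreasing on $[b,\infty)$, and take $m$ with $\beta_m\ge b$. For $n\ge m$ and $r\ge0$ put
$$\nu_n=\pi_n+\sum_{k=m+1}^n(\pi_{k-1}-\pi_k)Q_{k,n},\qquad n[r]=\min\{j\ge m:\ s_j\ge s_n-r\}.$$

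PROPOSITION 1.6. — *We have*
$$\sum_{i\in E^*}\mathbb E\,\pi_{n[\Theta^-_{i,b}]}(i)\ \le\ \nu_n1\ \le\ \sum_{i\in E^*}\mathbb E\,\pi_{n[\Theta^+_{i,b}]}(i).\tag{8}$$
*If the schedule converges to $w$ and $\eta>0$, then for $m$ large enough and all $n\ge m$,*
$$(1-\eta)\nu_n\le\mu_n\le(1+\eta)\nu_n+\mu_mQ_{m+1,n}.\tag{9}$$
*With $1/\min w$ in place of $1+\eta$, the upper bound holds for every schedule and every $m$ as above. This constant is $1$ when there is one ground state.*

*Proof of proposition 1.6.* — Inequality (8) follows from (6) and the telescoping identity
$$\pi_n+\sum_{k=m+1}^n(\pi_{k-1}-\pi_k)\,1_{\{s_n-s_{k-1}\le r\}}=\pi_{n[r]}.$$
Next, $\nu_m=\pi_m$ and $\nu_n=\nu_{n-1}Q_n+\pi_n(I-Q_n)$. So (9) follows from (3) by induction, with lemma 1.4 giving the lower bound at time $m$. Finally, $\theta_+=1/\min w$ is always allowed in (3).

*This proves proposition 1.6.*

## 2. THE OPTIMIZATION PROBLEM WITHOUT A HORIZON

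We parametrize the critical schedules by $\lambda=ae^{dB}$. We first compute their guarantee. We then show that an arbitrary schedule does no better than the logarithmic one whose clock runs at the same mean speed.

DEFINITION 2.1. — *For $0\le\lambda<\Lambda$ put*
$$M(\lambda)=\sum_{i:\,U_i=u}\omega_i\big((I-\lambda R)^{-1}1\big)(i)=\sum_{i:\,U_i=u}\omega_i\,\mathbb E\,e^{\lambda\Theta_i},$$
*and define $M(\Lambda)\le\infty$ as the increasing limit. Put*
$$K(\lambda)=\Big(\frac a\lambda\Big)^aM(\lambda),\qquad \hat K=\min_{0<\lambda\le\Lambda}K(\lambda)=K(\hat\lambda),\qquad \hat B=\frac1d\ln\frac{\hat\lambda}a .$$

The minimizer $\hat\lambda$ exists and is unique, because $\ln K$ is strictly convex and tends to $\infty$ at $0$. These quantities depend on $w$ when there are several ground states.

### 2.1. Logarithmic schedules

PROPOSITION 2.2. — *Let $0<\lambda<\Lambda$. A schedule $\beta_n=d^{-1}\ln(\lambda n/a)+o(1)$ is convergent. If it converges to $w$, then $n^a\varepsilon_n\to K(\lambda)$.*

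*Proof of proposition 2.2.* — Fix $\lambda<\lambda'<z<\Lambda$ and $b\ge b_z$. We have $x_n\sim a/(\lambda n)$. Hence $n[r]\sim ne^{-\lambda r/a}$ for fixed $r$, and $n/n[r]\le Ce^{\lambda'r/a}$ for all $n$ and $r$. Therefore
$$n^a\pi_{n[r]}(i)\to\omega_i(a/\lambda)^ae^{\lambda r}\,1_{\{U_i=u\}},$$
and the left side is at most $Ce^{\lambda'r}$. By (7), we can pass to the limit on both sides of (8).

Again by (7), $Q_{k,n}1=o(n^{-a})$ for each fixed $k$. So a change of $m$ alters $\nu_n1$ by $o(n^{-a})$ only, and we may let $b\to\infty$. This gives, for every admissible $m$,
$$n^a\nu_n1\to K(\lambda).\tag{10}$$
Both assertions now follow from proposition 1.6.

*This proves proposition 2.2.*

### 2.2. The lower bound

THEOREM 2.3. — *Consider a schedule converging to $w$ whose guarantee $\mathcal K$ is finite. Let $\lambda$ be the lower limit or the upper limit of $a\ln n/s_n$. Then $0<\lambda\le\Lambda$ and*
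$$\mathcal K\ge K(\lambda)\ge\hat K .$$
*If $\mathcal K=\hat K$, then $\hat\lambda s_n\sim u\beta_n\sim a\ln n$. Moreover $\beta_n-d^{-1}\ln n\to\hat B$ as $n\to\infty$ outside a set $\mathcal N$ with $\sum_{n\in\mathcal N,\,n\le N}1/n=o(\ln N)$.*

*Proof of theorem 2.3.* — As $\mathcal K<\infty$, inequality (5) gives $a\ln n\le(\Lambda+o(1))s_n$. So $\lambda\le\Lambda$.

We take the clock as the variable. For $s_{n-1}<s\le s_n$ put $\beta(s)=\beta_n$ and $\varepsilon(s)=\varepsilon_n$, and let
$$t(s)=\int_0^se^{d\beta(y)}dy\in(n-1,n],\qquad g=\ln t,\qquad v=g'=e^{d\beta}/t .$$
Then $\ell=\lambda/a$ is the lower or the upper limit of $g(s)/s$.

*Step 1: a pointwise bound.* Fix $\eta\in(0,1)$ and put $r_0=1/\eta$. Choose $b\ge1/\eta$ so large that $\pi_\beta(i)\ge(1-\eta)\omega_ie^{-u\beta}$ whenever $\beta\ge b$ and $U_i=u$. Define a measure on $[0,r_0]$ by
$$\mathsf m_\eta=(1-\eta)^2\sum_{i:\,U_i=u}\omega_i\,\mathrm{Law}\big((\min(\Theta^-_{i,b},r_0)-\eta)^+\big).$$
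For large $n$ we have $x_n\le\eta$, and then
$$\beta_{n[r]}\le\beta\big(s-(\min(r,r_0)-\eta)^+\big),\qquad s_{n-1}<s\le s_n .$$
So (8) and (9) give $\varepsilon(s)\ge\int e^{-u\beta(s-r)}\mathsf m_\eta(dr)$ for $s\ge S_0$, say. Since $e^{-u\beta}=(tv)^{-a}$, this reads
$$t(s)^a\varepsilon(s)\ge\int\exp\big\{a\,[g(s)-g(s-r)]-a\ln v(s-r)\big\}\,\mathsf m_\eta(dr).\tag{11}$$

*Step 2: averaging.* There is a sequence $S\to\infty$ along which
$$g(S-r)/S\to\ell\quad\text{uniformly in }r\in[0,r_0].\tag{12}$$
Indeed $g$ is increasing. If $\ell$ is the lower limit, choose $S$ with $g(S)/S\to\ell$. If it is the upper limit, choose $S$ with $g(S-r_0)/S\to\ell$.

Write $\langle\cdot\rangle$ for the mean over $s\in[S_0,S]$. By (12),
$$\langle g(s)-g(s-r)\rangle=\frac{\int_{S-r}^Sg-\int_{S_0-r}^{S_0}g}{S-S_0}\to\ell r,$$
$$\langle v(s-r)\rangle=\frac{g(S-r)-g(S_0-r)}{S-S_0}\to\ell .$$
Take the mean of (11). Jensen's inequality for the exponential and Fatou's lemma give
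$$\mathcal K\ge\int e^{\lambda r}\,\liminf_S\exp\{-a\langle\ln v(s-r)\rangle\}\ \mathsf m_\eta(dr).\tag{13}$$
As $\langle\ln v\rangle\le\ln\langle v\rangle$, we find that $\ell>0$ and that $\mathcal K\ge\ell^{-a}\int e^{\lambda r}\mathsf m_\eta(dr)$.

When $\eta\to0$, the measure $\mathsf m_\eta$ tends weakly to $\sum_{U_i=u}\omega_i\mathrm{Law}(\Theta_i)$. The integrand is positive and continuous, so $\mathcal K\ge K(\lambda)$.

*Step 3: the case of equality.* Suppose $\mathcal K=\hat K$. The lower and the upper limits are then both equal to $\hat\lambda$. So $g(s)\sim\ell s$ with $\ell=\hat\lambda/a$, and (12) holds along every sequence. From $t(s)/s\le e^{d\beta(s)}\le t(s+1)$ we also get $d\beta(s)\sim\ell s$. This gives the stated equivalents.

Put $\Psi(y)=y-1-\ln y\ge0$ and
$$\Delta=\limsup_{S\to\infty}\frac1S\int_1^S\Psi(v(s)/\ell)\,ds .$$
Choose the sequence $S$ so that $S-r_0$ realizes this upper limit. For every $r\le r_0$,
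$$-\langle\ln v(s-r)\rangle=-\ln\ell+\langle\Psi(v(s-r)/\ell)\rangle+o(1),$$
and the lower limit of the right side is at least $\Delta-\ln\ell$. Thus (13) gives $\mathcal K\ge e^{a\Delta}\hat K$. Hence $\Delta=0$.

Let $\delta>0$. On the set $\{|\ln(v/\ell)|>\delta\}$ we have $v\le C_\delta\Psi(v/\ell)$. The integral of $v$ over the part of this set lying in $[1,s_N]$ is therefore $o(s_N)=o(\ln N)$. Each large $n\le N$ with $|d\beta_n-\ln(\ell n)|>2\delta$ contributes $\ln\frac n{n-1}\ge\frac1n$ to that integral. So these $n$ have logarithmic density zero. A diagonal argument in $\delta$ produces $\mathcal N$.

*This proves theorem 2.3.*

### 2.3. The bound is reached

THEOREM 2.4. — *Assume that there is one ground state. Whatever the initial law, the minimum of the guarantee over all schedules is $\hat K$. It is reached by a schedule $\beta_n=d^{-1}\ln n+\hat B+o(1)$.*

*Proof of theorem 2.4.* — By proposition 2.2 and theorem 2.3, only the construction for $\hat\lambda=\Lambda$ remains. Take $\lambda_j$ strictly increasing to $\Lambda$, and put
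$$\beta_n=d^{-1}\ln(\lambda_jn/a),\qquad N_j\le n<N_{j+1}.$$
Here $N_1$ is large, and the schedule is constant before $N_1$.

Suppose that $N_j$ has been chosen, and fix $z\in(\lambda_{j+1},\Lambda)$. By lemma 1.5 we can take $b\ge b_z$ such that
$$\sum_{i\in E^*}\ \sup_{\beta\ge b}\big(e^{u\beta}\pi_\beta(i)\big)\ \mathbb E\,e^{\lambda_{j+1}\Theta^+_{i,b}}\le M(\lambda_{j+1})+1/j .$$
Take $m\ge\max(N_j,j)$ with $d^{-1}\ln(\lambda_jm/a)\ge b$. We shall choose $N_{j+1}>m$.

For $m\le k\le n<N_{j+2}$ we have
$$e^{-u\beta_k}\le\Big(\frac a{\lambda_jk}\Big)^a,\qquad s_n-s_k\ge\frac a{\lambda_{j+1}}\Big(\ln\frac nk-\frac1m\Big).$$
Apply this with $k=n[r]$ and with $k=m$. Proposition 1.6 and (7) give
$$n^a\varepsilon_n\le(a/\lambda_j)^ae^{a/m}\big(M(\lambda_{j+1})+1/j\big)+C_{z,m}\,n^{a-az/\lambda_{j+1}}.$$
Choose $N_{j+1}$ so that the last term is at most $1/j$ for $n\ge N_{j+1}$. The resulting bound on $[N_{j+1},N_{j+2})$ tends to $K(\Lambda)$ as $j\to\infty$.

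*This proves theorem 2.4.*

### 2.4. Several ground states

The beginning of the schedule may now affect the limit law $w$, and through it the constant $\hat K=\hat K(w)$. The logarithmic shape is still sufficient. Limit laws of annealing chains are studied in [12]. We include the short argument we need, a variance estimate in the manner of [9].

THEOREM 2.5. — *Consider a Metropolis family with any number of ground states. Every convergent schedule converges to some $w$, so its guarantee is at least $\hat K(w)$. For each $\eta>0$ it can be changed, after an arbitrarily late time, into a schedule of the form $d^{-1}\ln n+B+o(1)$ with guarantee at most $\hat K(w)+\eta$.*

*Proof of theorem 2.5.* — Let $h$ be the largest value of $U$ such that $\sum e^{-h\beta_n}=\infty$. Let $h'$ be the next value, or $\infty$ if there is none. For $f\in F$, let $\Omega$ be the connected component of $f$ in $\{U\le h\}$, and let $w_f$ be the uniform law on $\Omega\cap F$. We claim that for large $m$
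$$\limsup_{n\to\infty}\|P(X_n\in\cdot\mid X_m=f)-w_f\|\le C\Big(e^{-\sigma\beta_m}+\sum_{k>m}e^{-h'\beta_k}\Big),\tag{14}$$
where $C$ and $\sigma$ depend only on the landscape.

Let $\bar p_\beta$ be the Metropolis matrix on $\Omega$ in which moves out of $\Omega$ are rejected. Let $\bar\pi_\beta$ be its Gibbs law, which tends to $w_f$. Every edge of $\Omega$, and at least one loop, has $\bar\pi_\beta(i)\bar p_\beta(i,j)\ge ce^{-h\beta}$. The quadratic forms of $I\mp\bar p_\beta$ are
$$\tfrac12\sum_{i,j}\bar\pi_\beta(i)\bar p_\beta(i,j)(y_i\mp y_j)^2 .$$
Hence $\bar p_\beta$ multiplies variances by at most $1-ce^{-h\beta}$.

Take a function $y_n$ with values in $[0,1]$, and put $y_{k-1}=\bar p_{\beta_k}y_k$. Each step preserves the mean under $\bar\pi_{\beta_k}$ and contracts the variance. By (R1), the changes of Gibbs law alter the mean and the variance by $O(e^{-\sigma\beta_m})$ in total. Since $\bar\pi_\beta(f)\ge1/|E|$, this proves (14) for the restricted chain, with $\sigma$ halved.

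Repeat the computation of the mean for the chain killed outside $\Omega$, with $y_n=1$. Step $k$ loses at most $Ce^{-h'\beta_k}$. So the right side of (14) also bounds the probability of ever leaving $\Omega$. The claim follows.

Since $\varepsilon_m\to0$, inequality (14) shows that the law of $X_n$ has a limit $w$, and that $w$ is constant on each $\Omega\cap F$. It charges every ground state. Indeed, an inequality $P(X_n=i)\ge\gamma e^{-\beta_nU_i}$, once true for all $i$, stays true at later times [3, proof of proposition 3.1].

Choose $\lambda<\Lambda$ with $K(\lambda)<\hat K(w)+\eta$. Continue the schedule after time $m$ by
$$e^{d\beta_n}=e^{d\beta_m}+\lambda(n-m)/a .$$
The new schedule is convergent by proposition 2.2. Its components are those of $\{U\le d\}$. They are contained in the former components, because $s_n\to\infty$ for the former schedule. The right side of (14) is now $O(e^{-\sigma\beta_m})$. So the new limit law tends to $w$ as $m\to\infty$. As $K(\lambda)$ is linear in $w$, proposition 2.2 concludes.

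*This proves theorem 2.5.*

## 3. DISTANCE OF THE OPTIMAL LAW TO EQUILIBRIUM

In this section and the next there is one ground state.

Suppose that $u_*>u$. The deepest cycles can then hold far more than their equilibrium mass and still contribute little to $\varepsilon_n$. We show that an optimal schedule must use this freedom. Put
$$\rho_n=\max_{i\in E^*}P(X_n=i)/\pi_n(i).$$
The density with respect to the invariant law is bounded if and only if $\rho_n$ is.

THEOREM 3.1. — *Assume that there is one ground state and that $u_*>u$. Then*
$$\hat K=M(0)\Big(\frac a\Lambda\Big)^a,\qquad\hat B=\frac1d\ln\frac{d\Lambda}u .$$
*Every schedule of guarantee $\hat K$ satisfies*
$$\liminf_{n\to\infty}\ \beta_n^{-1}\ln\rho_n\ge u_*-u .$$
*Every schedule with bounded $\rho_n$ has guarantee at least $(u_*/u)^a\hat K$. If all states of depth $d$ have the same energy, this factor cannot be increased.*

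The last assertion rests on the following proposition. For non-degenerate Metropolis families it is due to Catoni [3, theorems 2.4 and 2.5].

PROPOSITION 3.2. — *Assume that there is one ground state and that all states of depth $d$ have energy $u_*$. Put $B_0=d^{-1}\ln(d\Lambda/u_*)$. If $\beta_n=d^{-1}\ln n+B$ for large $n$, then $\rho_n$ is bounded when $B<B_0$ and unbounded when $B>B_0$.*

*Proof of proposition 3.2.* — By (5), every convergent schedule satisfies
$$\ln\rho_n\ge u_*\beta_n-(\Lambda+o(1))s_n .\tag{15}$$
This settles the case $B>B_0$. (If the schedule is not convergent, $\rho_n$ is plainly unbounded.)

Let $B<B_0$, and choose $\xi$ with $e^{dB}/d<\xi<\Lambda/u_*$. View $U$ as a diagonal matrix. The matrices $e^{-d\beta}\hat G_\beta U$ and $R_\beta U$ have the same spectrum, and $RU=u_*R$ by (2). So for large $\beta$ the function
$$\chi_\beta=(I-\xi e^{-d\beta}\hat G_\beta U)^{-1}1$$
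is regular, bounded and at least $1$. It satisfies
$$\hat Q_\beta\chi_\beta+(I-\hat Q_\beta)1=(1-\xi e^{-d\beta}U)\chi_\beta .$$

Suppose that $\mu_{n-1}/\pi_n\le A\chi_{\beta_n}$ for some $A\ge1$. Then (3), with $\theta_+=1$, gives
$$\mu_n/\pi_n\le A(1-\xi x_nU)\chi_{\beta_n}.$$
Moreover $\ln(\pi_n(i)/\pi_{n+1}(i))\sim U_i/(dn)=(e^{dB}/d)\,x_nU_i$. Hence $\mu_n/\pi_{n+1}\le A\chi_{\beta_n}$ for large $n$. By (R2), the induction goes on with a bounded constant $A$.

*This proves proposition 3.2.*

*Proof of theorem 3.1.* — By (2), the rows of $R$ at level $u$ vanish. So $M$ is constant, $K$ is decreasing and $\hat\lambda=\Lambda$.

For an optimal schedule, theorem 2.3 gives $\Lambda s_n\sim u\beta_n$. The growth of $\rho_n$ then follows from (15), whose derivation used only (5).

Now let $\rho_n$ be bounded and $\mathcal K$ finite. By (15), $u_*\beta_n\le(\Lambda+o(1))s_n$. Since $n\le s_ne^{d\beta_n}$, the upper limit of $a\ln n/s_n$ is at most $\Lambda u/u_*$. Theorem 2.3 gives
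$$\mathcal K\ge K(\Lambda u/u_*)=(u_*/u)^a\hat K .$$
For the last assertion, let $B\uparrow B_0$ in propositions 2.2 and 3.2.

*This proves theorem 3.1.*

*Remarks.* — 1. Under the hypotheses of theorem 3.1, the term $o(1)$ in theorem 2.4 is necessary. If $\beta_n=d^{-1}\ln n+\hat B$ exactly, then (4) puts a mass at least $cn^{-a}$ above level $u$. This comes on top of the mass $(\hat K-o(1))n^{-a}$ which lemma 1.4 puts at level $u$.

2. Take a non-degenerate Metropolis landscape. Comparing proposition 3.2 with formula (135) of [3] gives $\Lambda=\tilde q\,|F(\Gamma)|^{\delta}$ in the notation of that paper. Its optimal constant is then $B_1=d^{-1}\ln\frac{d\Lambda}{d+u_*}$. When $u_*>u$ we have $B_1<B_0<\hat B$, and the guarantee at $B_1$ is $((d+u_*)/u)^a\hat K$. A factor $y^a$ in the guarantee amounts to a factor $y$ in the number of steps.

3. For a non-degenerate Metropolis landscape with $u_*=u$, let $k=|F(\Gamma)|$. At level $u$, the matrix $R$ equals $1/(k\Lambda)$ on $F(\Gamma)\times F(\Gamma)$ and vanishes elsewhere. So
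$$M(\lambda)=M(0)+\frac{k\lambda}{\Lambda-\lambda}.$$
It follows that $B_1\le\hat B<B_0$. Equality holds only when $M(0)=k$, that is, when the bottom of $\Gamma$ is the whole first excited level. In that case $\hat K=k(1+a)^{1+a}\Lambda^{-a}$, which is the constant of [3, theorem 1.12].

## 4. COMPARISON WITH TRIANGULAR SCHEDULES

A single schedule can beat the exponent $a$ at selected times. It cools more slowly than necessary for a long period, which empties the deepest cycles, and then cools in a burst. The slow periods worsen the guarantee. The exchange between the constant and the exponent can be computed exactly.

THEOREM 4.1. — *Assume that there is one ground state, and let $\hat K\le\kappa<\infty$. Among schedules of guarantee at most $\kappa$, the maximum of*
$$\limsup_{n\to\infty}\frac{-\ln\varepsilon_n}{\ln n}$$
*exists and equals*
$$\alpha(\kappa)=\min\Big\{\frac1D,\ a\Big(\frac\kappa{\hat K}\Big)^{1/a}\Big\}.$$
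*In particular, reaching the triangular exponent $1/D$ along a subsequence costs exactly a factor $(aD)^{-a}$ in the guarantee.*

*Proof of theorem 4.1.*

*Step 1: the exponent is at most $1/D$.* This is known [4, 13], and in our framework the proof is short. Take $j$ with $H_j=DU_j$, and put $b=(1+\eta)\ln n/H_j$ for some $\eta>0$. Let $k\le n$ be the last index with $\beta_k\le b$. It tends to infinity with $n$, so lemma 1.4 gives $\mu_k(j)\ge cn^{-(1+\eta)/D}$.

The regular function $y_\beta=G_\beta(\cdot,j)/G_\beta(j,j)$ satisfies
$$y_\beta\le1,\qquad y_\beta(j)=1,\qquad Q_\beta y_\beta\ge y_\beta-1/G_\beta(j,j).$$
By (R1),
$$(Q_{k+1,n}1)(j)\ge1-Cne^{-bH_j}-Ce^{-\sigma b},$$
which tends to $1$. So $\varepsilon_n\ge cn^{-(1+\eta)/D}$.

If $u_*=u$, then $\alpha(\kappa)=1/D=a$, and theorem 2.4 concludes. From now on $u_*>u$. Define $\lambda\le\Lambda$ by $\kappa=M(0)(a/\lambda)^a$, so that $a(\kappa/\hat K)^{1/a}=a\Lambda/\lambda$.

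*Step 2: the exponent is at most $a\Lambda/\lambda$.* By lemma 1.4, $M(0)e^{-u\beta_n}\le(\kappa+o(1))n^{-a}$. So $x_n\le(a/\lambda+o(1))/n$, and (5) gives
$$\varepsilon_n\ge n^{-a\Lambda/\lambda-o(1)}.$$
If $\lambda=\Lambda$, theorem 2.4 concludes again. From now on $\lambda<\Lambda$.

*Step 3: the slow periods.* Fix $a<\alpha<\alpha'<\alpha(\kappa)$, and choose $z<\Lambda$ with $az/\lambda>\alpha'$. Put $\bar\beta_n=d^{-1}\ln(\lambda n/a)$. For a fixed large $m$, define the excess by
$$e_m=\mu_m,\qquad e_n=(e_{n-1}+\pi_{n-1}-\pi_n)Q_n .$$
By proposition 1.6, $\varepsilon_n\le(\pi_n+e_n)1$. This majorant is non-increasing in $n$.

Suppose that $\beta_n=\bar\beta_n$ for all $n\ge N_0$, with $N_0$ large. Since $M$ is constant, (10) says that $(\nu_n-\pi_n)1=o(n^{-a})$ for the schedule $\bar\beta$. Together with (7), this gives
$$e_n1\le C(N_0/n)^{az/\lambda}\,e_{N_0}1+\delta_nn^{-a},\qquad n\ge N_0.\tag{16}$$
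Here $\delta_n\to0$, and neither $C$ nor $\delta_n$ depends on $N_0$ or on the earlier temperatures.

Let $Z=\{H=d\}$ and $\phi_\beta=(I-zR_\beta)^{-1}R_\beta1_Z$. For large $\beta$ this function is regular, bounded and non-negative, and $Q_\beta\phi_\beta\le(1-ze^{-d\beta})\phi_\beta$.

By (1), $\pi_\beta R_\beta\le C\pi_\beta$. By the Cayley–Hamilton theorem, $(I-zR_\beta)^{-1}$ is a polynomial in $R_\beta$ with bounded coefficients. Hence
$$\pi_\beta\phi_\beta\le C\pi_\beta(Z)\le Ce^{-\beta d/D}.$$
For $k>N_0$ we have $\pi_{k-1}-\pi_k\le C\pi_k/k$. Rule (R2) now gives
$$e_n\phi_{\beta_n}\le O(n^{-az/\lambda})+C\sum_{k\le n}k^{-1-1/D}(k/n)^{az/\lambda}=O(n^{-\alpha'}).\tag{17}$$

*Step 4: one burst.* We modify such a schedule after a large time $N$, using plateaus as in [6]. Let $d=h_0>h_1>\dots>h_J=0$ be the values of $H$ together with $0$. Choose $\eta>0$ so small that $(1-2\eta)d>h_1$ and $(1-2\eta)/D>\alpha'$. Put
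$$L=\lceil N^{1-\eta}\rceil,\qquad N'=\lceil N^{\alpha/a}\rceil,\qquad b_0=\bar\beta_N,$$
$$b_k=\min\Big\{\frac{(1-2\eta)\ln N}{h_k},\ \bar\beta_{N'}\Big\},\qquad 1\le k\le J.$$
For large $N$ we have $b_0\le b_1\le\dots\le b_J=\bar\beta_{N'}$. After time $N$, spend $L$ steps at each of $b_1,\dots,b_J$. Then stay at $b_J$ until time $N'$, and follow $\bar\beta$ afterwards.

Let $Z_k=\{H\ge h_{k-1}\}$. Let $y^k_\beta(i)$ be the probability, at constant $\beta$ and starting from $i$, of meeting $Z_k$ before $F$. We have
$$y^k_\beta(i)\le\sum_{j\in Z_k}G_\beta(i,j)/G_\beta(j,j).$$
This gives $y^1_\beta\le C\phi_\beta$. Using (1) for the states outside $Z_k$, it also gives
$$\pi_\beta\, y^k_\beta\le C\pi_\beta(Z_k)\le Ce^{-\beta h_{k-1}/D}.\tag{18}$$

At $\beta=b_k$, the mean exit time from $E^*\setminus Z_k$ is at most $Ce^{b_kh_k}\le CN^{1-2\eta}$, whatever the starting point. The Markov property and (R2) give
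$$Q_{b_k}^L1\le y^k_{b_k}+Ce^{-cN^\eta}\le Cy^k_{b_{k-1}}+Ce^{-cN^\eta}.\tag{19}$$

By the definition of the excess,
$$e_{N+JL}1\le e_NQ_{b_1}^L1+\sum_{k=1}^J(\pi_{b_{k-1}}-\pi_{b_k})Q_{b_k}^L1 .$$
The $k$-th term of the sum vanishes unless $b_{k-1}<b_k$. In that case $b_{k-1}h_{k-1}\ge(1-2\eta)\ln N$. So (17), (18) and (19) yield
$$e_{N+JL}1=O(N^{-\alpha'})=o(N'^{-a}).$$

As $N\to\infty$ we obtain the following bounds.

- For $N\le n\le N+JL$, the monotonicity of the majorant and (16) give $\varepsilon_n\le(\kappa+o(1))N^{-a}$. Here $JL=o(N)$.
- For $N+JL\le n\le N'$, we have $\varepsilon_n\le(\kappa+o(1))N'^{-a}$.
- For $n\ge N'$, inequality (16) with $N_0=N'$ gives $n^a\varepsilon_n\le\kappa+o(1)$, uniformly in $n$.

Thus $\sup_{n\ge N}n^a\varepsilon_n\le\kappa+o(1)$, while $\varepsilon_{N+JL}\le(\kappa+o(1))N^{-\alpha}$.

*Step 5: repetition.* After a burst the schedule follows $\bar\beta$ again, so steps 3 and 4 can be applied anew. Insert successive bursts with $\alpha\uparrow\alpha(\kappa)$. Start the $j$-th after the previous one has ended, and so late that its terms $o(1)$ are below $1/j$. The resulting schedule has guarantee at most $\kappa$ and reaches the exponent $\alpha(\kappa)$.

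*This proves theorem 4.1.*

*Example.* — Take the Metropolis chain on a path of four states with energies $1,0,3,2$. Let $q=1/2$ on each edge and on a loop at each end. Here $u=d=1$, $u_*=2$, $D=1/2$ and $\Lambda=1/4$.

| Schedule | Guarantee $\limsup n\varepsilon_n$ | Density |
|---|---|---|
| $\ln(n/12)$, the choice of [3] | $12$ | bounded |
| $\ln(n/b)$, with $b\downarrow8$ | tends to $8$, the infimum for bounded density | bounded |
| $\ln(n/4)+o(1)$, from theorem 2.4 | $4$, the minimum | at least $n^{1-o(1)}$ |

With a guarantee at most $\kappa$, where $\kappa\ge4$, the best exponent along a subsequence is $\min(2,\kappa/4)$.

## CONCLUSION

The family $1/T_n=d^{-1}\ln n+B+o(1)$ of [3] cannot be beaten by any monotone schedule when the criterion is the guarantee. This holds for all Metropolis landscapes with $d>0$, and for all regular families with $d>0$ and one ground state.

The choice of $B$, on the other hand, can be improved. With one ground state and $u_*>u$, which is exactly when triangular schedules have a better exponent, every optimal schedule has an unbounded density.

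We have only treated the probability of missing the ground states. For an event $\{U(X_n)\ge h\}$ with $h>u$, cycles lying below level $h$ need not be emptied. The corresponding constant is not determined here.

## REFERENCES

[1] S. ANILY and A. FEDERGRUEN, Ergodicity in Parametric Nonstationary Markov Chains: An Application to Simulated Annealing Methods, *Oper. Res.*, Vol. **35**, 1987, pp. 867-874.

[2] O. CATONI, Sharp Large Deviations Estimates for Simulated Annealing Algorithms, *Ann. Inst. Henri Poincaré, Probab. Stat.*, Vol. **27**, 1991, pp. 291-383.

[3] O. CATONI, Applications of Sharp Large Deviations Estimates to Optimal Cooling Schedules, *Ann. Inst. Henri Poincaré, Probab. Stat.*, Vol. **27**, 1991, pp. 463-518.

[4] O. CATONI, Rough Large Deviation Estimates for Simulated Annealing: Application to Exponential Schedules, *Ann. Probab.*, Vol. **20**, 1992, pp. 1109-1146.

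[5] T. S. CHIANG and Y. CHOW, On the Convergence Rate of Annealing Processes, *SIAM J. Control Optim.*, Vol. **26**, 1988, pp. 1455-1470.

[6] C. COT and O. CATONI, Piecewise Constant Triangular Cooling Schedules for Generalized Simulated Annealing Algorithms, *Ann. Appl. Probab.*, Vol. **8**, 1998, pp. 375-396.

[7] B. H. FUKUSHIMA-KIMURA and A. SAKAI, *Ground-State Search MCMC Methods Incorporating Parallel Trials*, preprint, arXiv:2612.44543.

[8] B. HAJEK, Cooling Schedules for Optimal Annealing, *Math. Oper. Res.*, Vol. **13**, 1988, pp. 311-329.

[9] R. HOLLEY and D. STROOCK, Simulated Annealing via Sobolev Inequalities, *Commun. Math. Phys.*, Vol. **115**, 1988, pp. 553-569.

[10] L. MICLO, Sur les problèmes de sortie discrets inhomogènes, *Ann. Appl. Probab.*, Vol. **6**, 1996, pp. 1112-1156.

[11] O. S. NARAYANASWAMY, A Model of Structural Relaxation in Glass, *J. Amer. Ceram. Soc.*, Vol. **54**, 1971, pp. 491-498.

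[12] W. NIEMIRO, Limit Distributions of Simulated Annealing Markov Chains, *Discuss. Math. Algebra Stochastic Methods*, Vol. **15**, 1995, pp. 241-269.

[13] A. TROUVÉ, Rough Large Deviation Estimates for the Optimal Convergence Speed Exponent of Generalized Simulated Annealing Algorithms, *Ann. Inst. Henri Poincaré, Probab. Stat.*, Vol. **32**, 1996, pp. 299-348.
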